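\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}

\title{Sub-Optimal Moving Horizon Estimation with Any Iteration Number and Any Horizon in Feedback Control of Linear Constrained Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving horizon estimation (MHE) stopped after $K$ solver iterations is known to stabilize a constrained linear system in feedback if $K$ meets small-gain conditions and the horizon is long. We remove both requirements by changing how the same MHE problem is solved. Given closed convex constraints, a quadratic incremental input/output-to-state stability ($\delta$-IOSS) Lyapunov function, and a controller that is input-to-state stable (ISS) w.r.t. estimation errors and disturbances, the closed loop is ISS for every $K$ and every horizon. The estimation error bound has exactly the rate and gain of the Lyapunov function. If the origin is interior to the constraints, this matches the rate and gain of any estimator's discounted quadratic bound within any factor above one. The iterates may be infeasible, but their weighted constraint violation is at most $3\sqrt2/(K+2)$ times the error bound, and $O(1/K^2)$ for polyhedral constraints. If a solver with feasible, contracting iterates is available, a variant gives exact feasibility and ISS with one iteration.
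\end{abstract}

\section{Introduction}

MHE reconstructs the state by fitting a constrained trajectory to the last $M$ measurements \cite{book}. If its cost is built from a $\delta$-IOSS Lyapunov function with decay factor $\eta$, the exact solution is robustly stable when $4\eta^M<1$ \cite{lyap}. The same condition appears in the recent analysis of MHE-based model predictive control (MPC) in \cite{unified}. Both works cover nonlinear systems and assume exact optimization.

Several approaches allow the solver to stop early. Descent methods with few iterations are studied in \cite{descent}, and practical stability under an optimality tolerance is shown in \cite{imperfect}. Schiller and M\"uller \cite{subopt} obtain robust stability for any iteration number and horizon. They require a feasible iterate that costs no more than a candidate built from an auxiliary observer. That observer also supplies the prior, and its gains enter the bound with additional factors. A related scheme optimizes over the observer's initial state \cite{simple}. The anytime scheme of Gharbi, Gharesifard and Ebenbauer \cite{prox}, combined with MPC in \cite{proxmpc}, uses iterations that do not increase the distance to the true state. The result in \cite{prox} is for noise-free systems, and each iteration solves a projection problem over the whole feasible set.

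Our starting point is the work of Yang, Manzie and Pu \cite{ymp}. They apply $K$ warm-started iterations to an MHE problem with state, disturbance and output constraints, and feed the estimate to a Lipschitz controller. Their Theorem~1 gives ISS w.r.t. the disturbance and a non-zero virtual start-up disturbance, provided $K$ satisfies three small-gain conditions. These conditions force the controller's ISS gain to be linearly bounded. Moreover, the decay rate in their Proposition~3 is below one only if $6\eta^M<1$.

In this paper, we keep the MHE problem of \cite{ymp} and approach its solution from outside the feasible set. We identify a convex set of \emph{outer points} that contains the unconstrained and the constrained minimizer, and show that all its points obey one error bound. Stability of the unconstrained, linear estimator is no surprise. What matters is that its bound survives unchanged at every iterate on the way to the constrained solution, with that iterate reused as the prior. The contributions are as follows.
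\begin{itemize}
\item Under convexity, quadratic $\delta$-IOSS and an ISS controller, the closed loop is ISS w.r.t. the actual disturbance alone, for all $K$ and $M$. The controller may be dynamic and need not be Lipschitz. The iterates can be infeasible, and we bound their violation explicitly (Theorem~\ref{th:main}).
\item Under the solver assumption of \cite{ymp}, a variant has feasible iterates and is ISS for every iteration number and horizon (Theorem~\ref{th:feas}).
\item The rate and gain are optimal among discounted quadratic bounds when the origin is interior to the constraints. The order $1/K$ of the dimension-free violation bound is optimal among deterministic projection-based methods (Propositions~\ref{pr:gain} and \ref{pr:lower}).
\end{itemize}
The iteration combines Haugazeau's two-half-space step \cite{haug,bc} with the averaging of accelerated level methods \cite{level}. These devices are not new, and the use of distances to the true trajectory is related to \cite{prox}.

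\medskip
\noindent\textbf{Notations:} For $U\succ0$, let $\langle a,b\rangle_U:=a^\top Ub$, with norm $\|\cdot\|_U$, and let $\lmin_U,\lmax_U$ be the extreme eigenvalues of $U$. The Euclidean norm is $\|\cdot\|$. For a closed convex set $\mathcal C$, $\Pi_{\mathcal C}$ and $d_{\mathcal C}$ are the Euclidean projection and distance. We write $\|\mathbf w_{[a,b]}\|:=\max_{a\le i\le b}\|w_i\|$, and an empty maximum is zero. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones.

\section{Controller and MHE Formulation}

\subsection{Dynamic System with Feedback Controller}

The plant is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w^1_t,\qquad y_t=Cx_t+w^2_t,
\end{equation}
with disturbance $w_t:=(w_t^1,w_t^2)\in\W$ and constraints $x_t\in\X$, $u_t\in\mathcal U$, $y_t\in\Y$.

\begin{assumption}\label{as:sets}
$\X$, $\Y$ and $\W$ are closed and convex. These sets and $\mathcal U$ contain the origin.
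\end{assumption}

\begin{assumption}\label{as:ioss}
There are $P,Q,R\succ0$ and $\eta\in(0,1)$ such that, for all $x$ and $w=(w^1,w^2)$,
\begin{equation}\label{ioss}
\|Ax+w^1\|_P^2\le\eta\|x\|_P^2+\|w\|_Q^2+\|Cx+w^2\|_R^2 .
\end{equation}
\end{assumption}

This is the matrix inequality of \cite[Assumption 2]{ymp}, written as a quadratic form. The controller receives an estimate $\bar x_t\in\X$ and may have an internal state $\xi_t$:
\begin{equation}\label{ctrl}
u_t=\pi(\bar x_t,\xi_t)\in\mathcal U,\qquad \xi_{t+1}=f(\bar x_t,\xi_t),\qquad\chi_t:=(x_t,\xi_t).
\end{equation}

\begin{assumption}\label{as:ctrl}
There are $\Omega\subseteq\X\times\mathbb R^{n_\xi}$, $\bar e\in(0,\infty]$, $\beta_1\in\mathcal{KL}$ and $\gamma_e,\gamma_w\in\mathcal K$ with the following property for all $t\ge0$ and all disturbances in $\W$. If $\chi_0\in\Omega$, and $\bar x_i\in\X$ and $\|\bar x_i-x_i\|\le\bar e$ for $i<t$, then $\chi_t\in\Omega$, $y_t\in\Y$, and
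\begin{equation}\label{ciss}
\|\chi_t\|\le\beta_1(\|\chi_0\|,t)+\gamma_e\big(\max_{i<t}\|\bar x_i-x_i\|\big)+\gamma_w(\|\mathbf w_{[0,t-1]}\|).
\end{equation}
\end{assumption}

The setting of \cite{ymp} is the case of a static controller with $\Omega=\X$ and $\bar e=\infty$.

\subsection{Sub-Optimal Moving Horizon Estimation}

Fix $M\ge1$. For $t\ge1$, let $m:=\min(M,t)$. The decision vector $z$ stacks $\hat x_{t-m|t}$ and $(\hat w_{i|t},\hat y_{i|t})$ for $t-m\le i<t$. It determines the states through $\hat x_{i+1|t}=A\hat x_{i|t}+Bu_i+\hat w^1_{i|t}$, and we write $\mathsf x_t(z):=\hat x_{t|t}$. Let $T_t$ be the affine map that lists all states, disturbances and outputs of $z$. Define
\begin{align*}
\A_t&:=\{z:\ \hat y_{i|t}=C\hat x_{i|t}+\hat w^2_{i|t},\ t-m\le i<t\},\\
\F_t&:=\{z\in\A_t:\ T_tz\in\mathcal S_t\},\qquad \mathcal S_t:=\X^{m+1}\times\W^m\times\Y^m .
\end{align*}
With the earlier estimate $\hat x_{t-m}$ as prior, the MHE problem $\mathbb P_t$ of \cite{ymp} is to minimize over $\F_t$ the cost
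\begin{equation}\label{cost}
V_t(z):=2\eta^m\|\hat x_{t-m|t}-\hat x_{t-m}\|_P^2+\sum_{j=1}^m\eta^{j-1}\big(2\|\hat w_{t-j|t}\|_Q^2+\|\hat y_{t-j|t}-y_{t-j}\|_R^2\big)=\|z-\tilde z_t\|_{H_t}^2 .
\end{equation}
Here $H_t$ is block diagonal, and $\tilde z_t$ stacks the prior, zero disturbances and the measurements. Let $z_t^*$ and $V_t^*$ be the minimizer and the minimum. Let $G_t\preceq H_t$ be the matrix obtained from $H_t$ by deleting the factors $2$.

Constraint violation is measured by $\nu_t\ge0$, where
\begin{equation}\label{viol}
\nu_t(z)^2:=\sum_{j=0}^m\frac{\lmin_P\,\eta^j\,d_\X(\hat x_{t-j|t})^2}{2(j+1)(j+2)}+\sum_{j=1}^m\frac{\eta^{j-1}}2\big(\lmin_Qd_\W(\hat w_{t-j|t})^2+\lmin_Rd_\Y(\hat y_{t-j|t})^2\big).
\end{equation}
The weights discount older stages and do not depend on $M$. Collect them in a diagonal matrix $D_t$ and put $\Pi:=\Pi_{\mathcal S_t}$, so that $\nu_t(z)=\|T_tz-\Pi T_tz\|_{D_t}$. Since $D_t$ is scalar on each factor of $\mathcal S_t$, the map $\Pi$ is also the projection in the $D_t$-norm. Hence
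\begin{equation}\label{proj}
\langle q-\Pi q,\,s-\Pi q\rangle_{D_t}\le0\qquad\text{for all $q$ and all $s\in\mathcal S_t$}.
\end{equation}

We call $z\in\A_t$ an \emph{outer point} if
\begin{equation}\label{outer}
V_t(z)+\|z'-z\|_{H_t}^2\le V_t(z')\qquad\text{for all }z'\in\F_t .
\end{equation}
Expanding the square shows that this is equivalent to $\langle z-\tilde z_t,z'-z\rangle_{H_t}\ge0$ for all $z'\in\F_t$.

\begin{lemma}\label{le}
Suppose Assumptions \ref{as:sets}--\ref{as:ioss} hold and $\F_t\ne\emptyset$.
\begin{itemize}
\item[(a)] The outer points form a compact convex set. It contains the minimizer of $V_t$ over any closed convex $\mathcal C$ with $\F_t\subseteq\mathcal C\subseteq\A_t$.
\item[(b)] For $z,z'\in\A_t$, both $\|\mathsf x_t(z)-\mathsf x_t(z')\|_P$ and $\|T_tz-T_tz'\|_{D_t}$ are at most $\|z-z'\|_{G_t}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The left side of \eqref{outer} is continuous, convex and coercive in $z$. The minimizer $z$ over $\mathcal C$ satisfies $\langle z-\tilde z_t,z'-z\rangle_{H_t}\ge0$ for all $z'\in\mathcal C$.

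(b) The difference of the two trajectories obeys \eqref{sys} with zero input. Iterating \eqref{ioss} gives $\eta^j\|\hat x_{t-j|t}-\hat x'_{t-j|t}\|_P^2\le\|z-z'\|_{G_t}^2$ for $0\le j\le m$. The case $j=0$ is the first claim. As $\sum_{j\ge0}\frac1{(j+1)(j+2)}=1$, the states contribute at most $\frac12\|z-z'\|^2_{G_t}$ to $\|T_tz-T_tz'\|^2_{D_t}$. The disturbances and outputs together contribute at most the same amount.
\end{proof}

\section{Sub-Optimal MHE-Based Feedback Control}

This section states the scheme, bounds its sub-optimality and estimation errors, and then closes the loop. The propositions are proved in the Appendix.

\subsection{The Sub-Optimal MHE Scheme}

\begin{algorithm}[h]
\caption{Sub-Optimal MHE with Outer Points}\label{alg}
\textbf{Require:} $K$, $M$, $\hat x_0$. At $t=0$, perform only Step 4.\\
\textbf{For} $t=1,2,\dots$ \textbf{Do}\\
1. Choose an outer point $z^0=a^0$, for example the minimizer $z^{\rm u}$ of $V_t$ over $\A_t$.\\
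2. For $k=1,\dots,K$, with $\alpha_k:=3/(k+2)$, compute
\begin{align}
q^k&:=T_t\big((1-\alpha_k)z^{k-1}+\alpha_ka^{k-1}\big),\nonumber\\
a^k&:=\operatorname*{argmin}_{z\in\A_t}V_t(z)\quad\text{s.t.}\quad\langle q^k-\Pi q^k,\,T_tz-\Pi q^k\rangle_{D_t}\le0,\label{cut1}\\
&\hspace{39mm}\langle a^{k-1}-\tilde z_t,\,z-a^{k-1}\rangle_{H_t}\ge0,\label{cut2}\\
z^k&:=(1-\alpha_k)z^{k-1}+\alpha_ka^k.\nonumber
\end{align}
3. Set $z_t^K:=z^K$ and store $\hat x_t:=\mathsf x_t(z_t^K)$ as a future prior.\\
4. Apply \eqref{ctrl} with $\bar x_t:=\Pi_\X\hat x_t$.\\
\textbf{End}
\end{algorithm}

Alg.~\ref{alg} never projects onto $\F_t$. It evaluates $\Pi$ once per iteration, which amounts to clipping when the sets are boxes. On $\A_t$ we have $V_t(z)=V_t(z^{\rm u})+\|z-z^{\rm u}\|_{H_t}^2$. Thus $a^k$ is the projection of $z^{\rm u}$ onto the intersection of two half-spaces of $\A_t$, found by checking at most four active sets. One normal vector is $a^{k-1}-z^{\rm u}$. The other, like $z^{\rm u}$, solves a linear-quadratic problem without inequality constraints, whose Riccati factors can be computed offline. The work per iteration is therefore linear in $M$.

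Warm-starting is optional. By \eqref{proj} and Lemma~\ref{le}(a), Step~1 may minimize $V_t$ over $\A_t$ subject to \eqref{cut1} with any vector in place of $q^k$, such as a shifted one from time $t-1$.

\subsection{Interconnection of Three Subsystems}

As in \cite{ymp}, we follow the controlled system $\chi_t$ (Subsystem~1), the sub-optimality error $\epsilon_t:=\|z_t^K-z_t^*\|_{H_t}$ with $\epsilon_0:=0$ (Subsystem~2), and the estimation error $e_t:=\hat x_t-x_t$ (Subsystem~3). In \cite{ymp}, the bound on $e_t$ involves $x_t$ and $\epsilon_t$, which creates three loops. Our bound on $e_t$ involves neither. The three bounds therefore form a cascade, although the signals still influence one another.

\subsection{The Sub-Optimality Error (Subsystem 2)}

For polyhedral sets we use Hoffman's bound \cite{hoffman}: for every matrix $E$, the distance from $z$ to a non-empty set $\{z':Ez'\le b\}$ is at most a constant, independent of $b$ and $z$, times $\|(Ez-b)_+\|$. The data enter $\F_t$ only through right-hand sides, and $m$ takes finitely many values. For $z\in\A_t$, the residual of the inequalities is at most a constant times $\nu_t(z)$. So if $\X,\Y,\W$ are polyhedra, there is $h>0$ such that
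\begin{equation}\label{hoff}
\min_{z'\in\F_t}\|z-z'\|_{H_t}\le h\,\nu_t(z)\qquad\text{for all $z\in\A_t$, whenever $\F_t\neq\emptyset$.}
\end{equation}
The constant $h$ may depend on $M$, but not on $t$ or the data.

\begin{proposition}\label{pr:solver}
Suppose Assumptions \ref{as:sets}--\ref{as:ioss} hold and $\F_t\ne\emptyset$. For every $K\ge0$, the iterate $z_t^K$ is well defined and is an outer point. In particular, $V_t(z_t^K)+\epsilon_t^2\le V_t^*$. For $K\ge1$,
\begin{equation}\label{rate1}
\nu_t(z_t^K)\le\frac{3\sqrt{V_t^*}}{K+2},
\end{equation}
and $z_t^K\to z_t^*$ as $K\to\infty$ for fixed $\mathbb P_t$. If \eqref{hoff} holds, then for $K\ge1$ also
\begin{equation}\label{rate2}
\nu_t(z_t^K)\le\frac{18\sqrt2\,h\sqrt{V_t^*}}{(K+2)^2},\qquad\epsilon_t^2\le\frac{36\sqrt2\,h^2V_t^*}{(K+2)^2}.
\end{equation}
\end{proposition}

\subsection{The Estimation Error (Subsystem 3)}

The next result is an $M$-step Lyapunov inequality. Compared with \cite[Proposition 2]{ymp}, both factors $6$ become $1$ and the sub-optimality term is absent. Let
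\[
b_t^2:=\eta^m\|e_{t-m}\|_P^2+\sum_{j=1}^m\eta^{j-1}\|w_{t-j}\|_Q^2 .
\]

\begin{proposition}\label{pr:est}
Suppose Assumptions \ref{as:sets}--\ref{as:ioss} hold and the true trajectory on $[t-m,t]$ satisfies the constraints.
\begin{itemize}
\item[(a)] $V_t^*\le2b_t^2$, and every outer point $z$ satisfies $\|\mathsf x_t(z)-x_t\|_P\le b_t$.
\item[(b)] If the prior is changed by $\Delta$, then $\mathsf x_t(z_t^*)$ changes by at most $\eta^{m/2}\|\Delta\|_P$ in the $P$-norm.
\end{itemize}
\end{proposition}

\subsection{Stability of the Interconnected System}

For $\rho\in(0,1)$, define
\[
r_t(\rho)^2:=\rho^t\|e_0\|_P^2+\sum_{j=1}^t\rho^{j-1}\|w_{t-j}\|_Q^2,\qquad
\bar r(\rho)^2:=\max\Big\{\|e_0\|_P^2,\ \sup_{i\ge0}\frac{\|w_i\|_Q^2}{1-\rho}\Big\}.
\]
Then $r_t(\rho)\le\bar r(\rho)$. We write $r_t:=r_t(\eta)$. Let $\hat x_t^{\rm ex}$ be the exact MHE estimate, computed from the same $\hat x_0$, inputs and outputs, with its own past estimates as priors.

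\begin{theorem}\label{th:main}
Suppose Assumptions \ref{as:sets}--\ref{as:ctrl} hold, $\chi_0\in\Omega$, and $\bar r(\eta)\le\sqrt{\lmin_P}\,\bar e$, which is no restriction if $\bar e=\infty$. Then, for every $M\ge1$ and $K\ge1$, the closed loop of Alg.~\ref{alg} satisfies $x_t\in\X$, $u_t\in\mathcal U$ and $y_t\in\Y$ for all $t$, and the following hold.
\begin{itemize}
\item[(i)] $\|e_t\|_P\le r_t$ and $\epsilon_t\le\sqrt2\,r_t$. The interconnected system is ISS w.r.t. $w_t$:
\begin{equation}\label{iss}
\|\chi_t\|+\|e_t\|+\epsilon_t\le\beta(\|\chi_0\|+\|e_0\|,t)+\gamma(\|\mathbf w_{[0,t-1]}\|),
\end{equation}
where $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ do not depend on $K$ or $M$.
\item[(ii)] For $t\ge1$, $V_t(z_t^K)\le V_t^*$ and $\nu_t(z_t^K)\le3\sqrt2\,r_t/(K+2)$.
\item[(iii)] If $\X,\Y,\W$ are polyhedra, then for $t\ge1$
\[
\nu_t(z_t^K)\le\frac{36h\,r_t}{(K+2)^2},\qquad\epsilon_t\le\frac{11h\,r_t}{K+2},\qquad\|\hat x_t-\hat x_t^{\rm ex}\|_P\le\frac{11h\,\bar r(\eta)}{(K+2)(1-\eta^{M/2})}.
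\]
\end{itemize}
\end{theorem}

\begin{proof}
We show by induction that $\chi_t\in\Omega$, $y_t\in\Y$ and $\|e_t\|_P\le r_t$. This holds at $t=0$. Suppose it holds for all $i<t$. Since $x_i\in\X$,
\[
\|\bar x_i-x_i\|\le\|e_i\|\le r_i/\sqrt{\lmin_P}\le\bar e .
\]
Assumption~\ref{as:ctrl} gives $\chi_t\in\Omega$ and $y_t\in\Y$, so the true trajectory is feasible for $\mathbb P_t$. Propositions~\ref{pr:solver} and \ref{pr:est}(a) yield
\[
\|e_t\|_P^2\le b_t^2\le\eta^mr_{t-m}^2+\sum_{j=1}^m\eta^{j-1}\|w_{t-j}\|_Q^2=r_t^2,
\]
which completes the induction.

It also follows that $V_t^*\le2r_t^2$. Inserting this in Proposition~\ref{pr:solver} gives $\epsilon_t\le\sqrt2r_t$, part (ii), and the first two bounds of (iii), since $72\sqrt2<11^2$. By Lemma~\ref{le}(b) and Proposition~\ref{pr:est}(b),
\[
\|\hat x_t-\hat x_t^{\rm ex}\|_P\le\epsilon_t+\eta^{m/2}\|\hat x_{t-m}-\hat x_{t-m}^{\rm ex}\|_P .
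\]
The last term vanishes for $t\le M$, and a geometric series gives the third bound of (iii).

It remains to bound $\chi_t$. Put $s:=\|\chi_0\|+\|e_0\|$ and $v:=\|\mathbf w_{[0,t-1]}\|$. For $i\le t$ we have $\|\bar x_i-x_i\|\le c_0\eta^{i/2}s+c_1v$, where $c_0^2:=\lmax_P/\lmin_P$ and $c_1^2:=\lmax_Q/((1-\eta)\lmin_P)$. Let $l:=\lfloor t/2\rfloor$. By \eqref{ciss}, $\|\chi_l\|\le\mu_1(s)+\mu_2(v)$ with
\[
\mu_1(s):=\beta_1(s,0)+\gamma_e(2c_0s),\qquad\mu_2(v):=\gamma_e(2c_1v)+\gamma_w(v).
\]
Applying \eqref{ciss} again from $\chi_l\in\Omega$ gives
\[
\|\chi_t\|\le\beta_1(2\mu_1(s),t/2)+\gamma_e(2c_0\eta^{(t-1)/4}s)+\beta_1(2\mu_2(v),0)+\mu_2(v).
\]
Together with the bounds on $e_t$ and $\epsilon_t$, this is \eqref{iss}.
\end{proof}

Part (i) uses only that $z_t^K$ is an outer point. It therefore also holds when $K$ varies with time, and for any other solver that returns outer points.

An outer point is feasible only if it is optimal. In \cite{ymp}, feasibility is a hypothesis on the solver, which we now adopt.

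\begin{assumption}[{\cite[Assumption 5]{ymp}}]\label{as:solver}
From any starting point $z$, $N\ge1$ iterations of a solver $\Phi$ return $z^\Phi\in\F_t$ with $\|z^\Phi-z_t^*\|\le\phi(N)\|z-z_t^*\|$, where $\phi(N)\in(0,1)$ decreases to $0$.
\end{assumption}

Fix $\theta\in[0,1]$. In the \emph{feasible variant} of Alg.~\ref{alg}, we run $\Phi$ from $z_t^K$ for $t\ge1$ and use, in Steps 3 and 4,
\[
\bar x_t:=\mathsf x_t(z_t^\Phi),\qquad\hat x_t:=(1-\theta)\mathsf x_t(z_t^K)+\theta\bar x_t .
\]
Let $\kappa$ be the largest condition number of $H_1,\dots,H_M$, and put $c:=\phi(N)\sqrt{2\kappa}$.

\begin{theorem}\label{th:feas}
Suppose Assumptions \ref{as:sets}--\ref{as:solver} hold. For any $M\ge1$, $N\ge1$ and $K\ge0$, choose $\theta$ such that $\rho:=(1+\theta c)^{2/M}\eta<1$. Every sufficiently small $\theta$ qualifies. Let $\chi_0\in\Omega$ and $(1+c)\bar r(\rho)\le\sqrt{\lmin_P}\,\bar e$. Then the closed loop of the feasible variant satisfies the constraints and, for $t\ge1$,
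\[
z_t^\Phi\in\F_t,\qquad\|\bar x_t-x_t\|_P\le(1+c)\,r_t(\rho),\qquad\|z_t^\Phi-z_t^*\|_{H_t}\le c\,r_t(\rho).
\]
Moreover, \eqref{iss} holds for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.
\end{theorem}

\begin{proof}
Suppose the true trajectory is feasible for $\mathbb P_t$. Then $\|z_t^\Phi-z_t^*\|_{H_t}\le\sqrt\kappa\,\phi(N)\epsilon_t\le c\,b_t$. Both $z_t^*$ and $z_t^K$ are outer points. Lemma~\ref{le}(b) and Proposition~\ref{pr:est}(a) therefore give $\|\bar x_t-x_t\|_P\le(1+c)b_t$ and $\|e_t\|_P\le(1+\theta c)b_t$. For $t\le M$ we have $b_t=r_t\le r_t(\rho)$. For $t>M$, inductively,
\[
b_t^2\le\rho^Mb_{t-M}^2+\sum_{j=1}^M\eta^{j-1}\|w_{t-j}\|_Q^2\le r_t(\rho)^2 .
\]
Hence $\|\bar x_t-x_t\|\le\bar e$, which also holds at $t=0$, and Assumption~\ref{as:ctrl} makes the true trajectory feasible for $\mathbb P_{t+1}$. This closes the induction. The last paragraph of the proof of Theorem~\ref{th:main} now applies with $\rho$ in place of $\eta$ and with $c_0,c_1$ multiplied by $1+c$.
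\end{proof}

\begin{remark}
With $K=0$ and $\theta=1$, the feasible variant is the scheme of \cite{ymp} with a different starting point for the solver. The three small-gain conditions are then replaced by $(1+c)^2\eta^M<1$. This does not involve the controller, and for every $M$ it holds for large $N$. A smaller $\theta$ removes the condition on $N$ altogether.
\end{remark}

\begin{remark}
The combination with sub-optimal MPC is suggested in \cite{ymp}. Let $\xi_t$ be the MPC warm start, and let $\X,\Y$ be the whole spaces. Put $\tilde e_t:=\bar x_t-x_t$. As in \cite{roset}, $(\bar x_t,\xi_t)$ follows the state feedback loop with additive disturbance $w_t^1+\tilde e_{t+1}-A\tilde e_t$. If that loop is ISS, Assumption~\ref{as:ctrl} follows: $\chi_t$ does not depend on $\tilde e_t$, which can thus be set to zero. An MPC iteration number that gives ISS under state feedback then gives ISS with Alg.~\ref{alg} for all $K$ and $M$.
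\end{remark}

\begin{remark}
The proofs are unchanged if, in $\mathcal S_t$, the set $\Y$ at stage $i$ is replaced by $\{y_i\}$. Then $\mathcal I_t:=\mathsf x_t(\F_t)$ is the set of states consistent with the constraints and the last $m$ measurements. For polyhedra, \eqref{hoff}, Lemma~\ref{le}(b) and Theorem~\ref{th:main} give
\[
\|e_t\|_P\le\min\big\{r_t,\ \operatorname{diam}_P\mathcal I_t+36h^2r_t/(K+2)^2\big\}.
\]
Additional iterations thus approach set-membership accuracy while keeping the bound $r_t$.
\end{remark}

\subsection{Sharpness of the Bounds}

The first result shows that unlimited computation cannot improve the rate and gain in Theorem~\ref{th:main}(i). It makes no claim about the constant multiplying the initial error.

\begin{proposition}\label{pr:gain}
Suppose Assumption~\ref{as:sets} holds and the origin is interior to $\X\times\Y\times\W$. Let $S,Q\succ0$, $\eta\in(0,1)$ and $c_*>0$. Suppose some estimator, given by arbitrary functions of $\hat x_0$ and the past inputs and outputs, satisfies
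\begin{equation}\label{any}
\|e_t\|_S^2\le c_*\eta^t\|e_0\|^2+\sum_{j=1}^t\eta^{j-1}\|w_{t-j}\|_Q^2
\end{equation}
on all finite trajectories that respect the constraints. Then, for every $\tau\in(1,1/\eta)$, there are $P\succeq S$ and $R\succ0$ such that Assumption~\ref{as:ioss} holds with $(\tau\eta,P,\tau Q,R)$. With these weights, the estimator of Alg.~\ref{alg} satisfies \eqref{any} with $(\lmax_P,\tau\eta,\tau Q)$ in place of $(c_*,\eta,Q)$, for all $K$ and $M$.
\end{proposition}

The second result shows that the order in Theorem~\ref{th:main}(ii) cannot be improved by a bound valid for all dimensions and all times.

\begin{proposition}\label{pr:lower}
For each $K\ge1$ there is a family of systems that satisfy Assumptions \ref{as:sets}--\ref{as:ioss}, differ only in $\W$, and have the following property. Let a deterministic method access $\W$ only through $K$ evaluations of $\Pi_\W$ and return $z\in\A_1$. Then, for some member of the family and some trajectory respecting the constraints,
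\[
\nu_1(z)\ge\frac{r_1}{6(K+2)}>0 .
\]
\end{proposition}

\section{Case Study}

Both comparisons below are analytical.

\emph{A scalar plant.} The scheme of \cite{ymp} does need a condition on its iteration number, so some change to it is necessary. Take $A=a>1$, $B=C=1$, no constraints, $\pi(x)=-ax$ and $M=1$. Since $ax+w^1=a(x+w^2)-aw^2+w^1$, Assumption~\ref{as:ioss} holds with $P=1$, $Q=\operatorname{diag}(3,3a^2)$, $R=3a^2$ and any $\eta\in(0,1/6)$. Assumption~\ref{as:ctrl} holds because $x_{t+1}=-ae_t+w_t^1$. The set $\F_t$ is a fixed subspace. For $\lambda\in(0,1)$, the iteration $z\mapsto z_t^*+\lambda(\Pi_{\F_t}z-z_t^*)$ satisfies Assumption~\ref{as:solver} with $\phi:=\lambda^N$.

Start this solver at its previous output, as in \cite{ymp}. Let the loop be at rest, let $w^1\equiv0$, and apply a single pulse in $w^2$ at a time $t\ge3$. The minimizer has $\hat w^1=0$ and initial state $g\hat x_{t-1}+(1-g)y_{t-1}$, where $g:=\eta/(\eta+a^2)$. With $p_t:=\hat x_{t-1|t}-x_{t-1}$ we have $e_t=ap_t$ and $x_{t+1}=-a^2p_t$. Hence
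\[
p_t=\big(\phi+(1-\phi)ga\big)p_{t-1}+\phi a^2(p_{t-2}-p_{t-3})+(1-\phi)(1-g)w^2_{t-1}.
\]
The product of the characteristic roots has modulus $\phi a^2$, and the input enters through a pure delay, so no root is cancelled. The state is therefore unbounded when $\lambda^Na^2>1$. For $\lambda=0.98$ and $a=2$, this covers all $N\le68$. By Theorem~\ref{th:feas}, the feasible variant with the same solver is ISS for $N=1$.

\emph{The MHE-MPC example of \cite{ymp}.} That example uses $\eta=0.8$, $M=5$ and $652$ gradient iterations. Here $6\eta^M\approx1.97$ and $4\eta^M\approx1.31$, so neither earlier horizon condition holds. Taking the system and controller assumptions as stated there, Theorem~\ref{th:main} gives ISS for the same weights and horizon with one iteration of Alg.~\ref{alg}, and
\[
\|e_t\|_P^2\le0.8^t\|e_0\|_P^2+\sum_{j=1}^t0.8^{j-1}\|w_{t-j}\|_Q^2 .
\]

\section{Conclusion}

For linear systems with convex constraints, a quadratic $\delta$-IOSS Lyapunov function and an ISS controller, MHE with outer points gives closed-loop ISS for every iteration number and horizon. The iteration number affects the bounds on constraint violation and on the distance to exact MHE, but not the stability bound. The argument relies on convexity of the feasible set, and we do not treat nonlinear dynamics.

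\section{Appendix}

\noindent\textbf{Proof of Proposition \ref{pr:solver}:} We drop the index $t$ and write $g_k:=V^*-V(a^k)$ and $\nu_k:=\nu(z^k)$.

\emph{Step 1: the iterates are outer points.} Suppose $a^{k-1}$ and $z^{k-1}$ are outer. Every point of $\F$ satisfies \eqref{cut1} by \eqref{proj}, and satisfies \eqref{cut2} because $a^{k-1}$ is outer. Thus $a^k$ exists, and $a^k$ and $z^k$ are outer by Lemma~\ref{le}(a). Taking $z'=z^*$ in \eqref{outer} gives $V(z^K)+\epsilon^2\le V^*$ and $g_k\ge\|a^k-z^*\|_H^2\ge0$. Expanding $V$ around $a^{k-1}$ and using \eqref{cut2} gives
\begin{equation}\label{gap}
\|a^k-a^{k-1}\|_H^2\le g_{k-1}-g_k .
\end{equation}
So $V(a^k)$ is non-decreasing. As $z^k$ is a convex combination of $a^0,\dots,a^k$, we have $V(z^k)\le V(a^k)$.

\emph{Step 2: a recursion for the violation.} Let $s:=\Pi q^k$, $\zeta:=q^k-s$ and $\Delta:=Tz^k-q^k=\alpha_k(Ta^k-Ta^{k-1})$. Lemma~\ref{le}(b) and \eqref{gap} give $\|\Delta\|_D^2\le\alpha_k^2(g_{k-1}-g_k)$. By \eqref{cut1} and then \eqref{proj},
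\[
\langle\zeta,Tz^k-s\rangle_D\le(1-\alpha_k)\langle\zeta,Tz^{k-1}-s\rangle_D\le(1-\alpha_k)\langle\zeta,Tz^{k-1}-\Pi Tz^{k-1}\rangle_D\le(1-\alpha_k)\|\zeta\|_D\,\nu_{k-1}.
\]
Since $Tz^k-s=\zeta+\Delta$ and $s\in\mathcal S$,
\begin{equation}\label{rec}
\nu_k^2\le2\langle\zeta,Tz^k-s\rangle_D-\|\zeta\|_D^2+\|\Delta\|_D^2\le(1-\alpha_k)^2\nu_{k-1}^2+\alpha_k^2(g_{k-1}-g_k).
\end{equation}
For $k\ge1$, put $U_k:=\nu_k^2/\alpha_k^2+g_k$. Because $\alpha_1=1$ and $(1-\alpha_{k+1})/\alpha_{k+1}=k/3$, inequality \eqref{rec} gives
\begin{equation}\label{U}
U_1\le g_0,\qquad U_{k+1}\le\Big(\frac k{k+2}\Big)^2(U_k-g_k)+g_k\le U_k .
\end{equation}
Hence $\nu_K\le\alpha_K\sqrt{g_0}\le\alpha_K\sqrt{V^*}$, which is \eqref{rate1}. The iterates lie in a compact set, and each limit point is outer and feasible. By \eqref{outer} it equals $z^*$.

\emph{Step 3: the faster rate.} Let \eqref{hoff} hold and put $L:=2h\sqrt{V^*}$. If $L=0$, the claims follow from Steps 1 and 2, so let $L>0$. By \eqref{hoff}, $0\le\sqrt{V^*}-\sqrt{V(z^k)}\le h\nu_k$. Therefore
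\begin{equation}\label{pen}
g_k\le V^*-V(z^k)\le L\nu_k\qquad(k\ge0).
\end{equation}
We claim that $U_k\le B_k:=18L^2/(k+2)^2$ for $k\ge1$. Since $\nu_0\le\|a^0-z^*\|_H\le\sqrt{g_0}$, inequality \eqref{pen} gives $g_0\le L^2$. Thus $U_1\le L^2\le B_1$.

Suppose $U_k\le B_k$. By \eqref{pen},
\[
g_k^2\le L^2\alpha_k^2(U_k-g_k)\le\tfrac12B_k(B_k-g_k),
\]
which forces $g_k\le B_k/2$. With $n:=k+2\ge3$, inequality \eqref{U} gives
\[
U_{k+1}\le\frac12\Big(1+\frac{(n-2)^2}{n^2}\Big)B_k=\frac{n^2-2n+2}{n^2}B_k\le B_{k+1},
\]
because $(n^2-2n+2)(n+1)^2=n^4-n^2+2n+2\le n^4$. This proves the claim. It follows that $\nu_K\le\alpha_K\sqrt{B_K}=9\sqrt2L/(K+2)^2$ and $\epsilon^2\le V^*-V(z^K)\le L\nu_K$. These are the bounds \eqref{rate2}. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:est}:} Let $d$ be a vector whose output blocks vanish. We first show that
\begin{equation}\label{key}
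\|\delta\|_{H_t}^2+\|d-\delta\|_{H_t}^2\le\|d\|_{H_t}^2\quad\Longrightarrow\quad\|\delta\|_{G_t}^2\le\tfrac12\|d\|_{H_t}^2 .
\end{equation}
Let $Y$ be the contribution of the output blocks to $\|\delta\|_{H_t}^2$. Then $\|d-\delta\|_{H_t}^2\ge Y$, and $\|\delta\|_{H_t}^2+Y=2\|\delta\|_{G_t}^2$ by the definition of $G_t$. This proves \eqref{key}.

(a) Let $z^\circ\in\F_t$ represent the true trajectory. The vector $d:=\tilde z_t-z^\circ$ has zero output blocks, and $\|d\|_{H_t}^2=V_t(z^\circ)=2b_t^2$. Hence $V_t^*\le2b_t^2$. For an outer point $z$, inequality \eqref{outer} with $z'=z^\circ$ is the premise of \eqref{key} with $\delta:=z-z^\circ$. So $\|z-z^\circ\|_{G_t}\le b_t$, and Lemma~\ref{le}(b) gives the claim.

(b) The set $\F_t$ does not depend on the prior, and $z_t^*$ is the $H_t$-projection of $\tilde z_t$ onto it. Let $d$ and $\delta$ be the changes in $\tilde z_t$ and $z_t^*$. Then $d$ has zero output blocks and $\|d\|_{H_t}^2=2\eta^m\|\Delta\|_P^2$. Adding the two optimality conditions gives $\langle d-\delta,\delta\rangle_{H_t}\ge0$, which is equivalent to the premise of \eqref{key}. Lemma~\ref{le}(b) again gives the claim. \hfill$\blacksquare$

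\medskip
\noindent\textbf{Proof of Proposition \ref{pr:gain}:} Take $\hat x_0=0$. Applied to the zero trajectory, \eqref{any} shows that zero inputs and outputs produce $\hat x_t=0$. Consider any solution of \eqref{sys} with $u_i=0$ and $y_i=0$ for $i<t$. A small multiple of it respects the constraints, so by homogeneity
\[
\|x_t\|_S^2\le c_*\eta^t\|x_0\|^2+\sum_{j=1}^t\eta^{j-1}\|w_{t-j}\|_Q^2 .
\]
For $t\ge1$, minimize the right side over all such solutions with $x_t=x$. One of them stays at rest until $w_{t-1}=(x,0)$. The minimum is thus a quadratic form $\|x\|_{P_t}^2$ with $S\preceq P_t\preceq\lmax_QI$. Appending one step to a minimizing solution gives
\[
\|Ax+w^1\|_{P_{t+1}}^2\le\eta\|x\|_{P_t}^2+\|w\|_Q^2\qquad\text{whenever }Cx+w^2=0 .
\]
Average over $t=1,\dots,n$. The averages of $P_t$ and of $P_{t+1}$ are bounded and differ by $(P_{n+1}-P_1)/n$. Along a subsequence they have a common limit $P\succeq S$, and the inequality holds with $P$ on both sides.

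The form $\tau\eta\|x\|_P^2+\tau\|w\|_Q^2-\|Ax+w^1\|_P^2$ is then positive definite on the subspace $Cx+w^2=0$. Finsler's lemma states that a form which is positive definite on the kernel of a linear map $E$ becomes positive definite after adding $\mu\|E\cdot\|^2$ with $\mu$ large. So we can take $R=\mu I$. The final claim follows from $P\succeq S$ and the bound $\|e_t\|_P\le r_t$, which by Propositions \ref{pr:solver} and \ref{pr:est}(a) holds on every trajectory respecting the constraints. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:lower}:} We use a resisting oracle, following Nemirovski and Yudin \cite{ny}. Let $n:=K+1$ and take the state space $\mathbb R\times\mathbb R^{2n}\times\mathbb R^{2n}$, with $\X$ its middle factor. Let $A=0$, $B=I$ and $C=0$, with unconstrained input and unconstrained scalar output. Assumption~\ref{as:ioss} holds with $P=I$, $Q=I$ and $R=1$.

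For orthonormal vectors $v_1,\dots,v_n$ in the middle factor and $v_1',\dots,v_n'$ in the last factor, define the orthonormal vectors
\[
\psi_0:=(1,0,0),\qquad\psi_{2i-1}:=(v_i+v_i')/\sqrt2,\qquad\psi_{2i}:=(v_i-v_i')/\sqrt2 .
\]
Let $\W:=\W_1\times\mathbb R$, where $\W_1$ is spanned by $\psi_{2n}$ and the vectors $\psi_{2i}+\psi_{2i+1}$, $0\le i<n$. Take $x_0=\hat x_0=0$, $u_0=-\psi_0$, $w_0^2=0$ and $w_0^1=\sum_{i=0}^{2n}\psi_i\in\W_1$. Then $x_1=\sqrt2\sum_iv_i\in\X$ and $r_1^2=2n+1$. The observed data are the same for all members of the family.

Treat the returned $\hat w^1$ as the $n$th query. After the $k$th query, choose $v_k$ and $v_k'$ orthogonal to their predecessors and to the $w^1$-parts of all queries so far. This is possible because $2k-1<2n$. The $k$th query is then orthogonal to $\psi_i$ for all $i\ge2k-1$. Its projection depends only on $\psi_0,\dots,\psi_{2k-1}$, which are already fixed. All answers are therefore consistent with the final set $\W$.

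Put $\omega_i:=\langle\hat w^1,\psi_i\rangle$, so that $\omega_{2n-1}=0$. The vectors $\psi_0$ and $\psi_{2i-1}-\psi_{2i}$ are orthogonal to $\X$, and the vectors $\psi_{2i}-\psi_{2i+1}$ are orthogonal to $\W_1$. By \eqref{viol} and the Cauchy--Schwarz inequality,
\[
\nu_1(z)^2\ge\tfrac14d_\X(\hat w^1-\psi_0)^2+\tfrac12d_{\W_1}(\hat w^1)^2\ge\frac18\Big[(1-\omega_0)^2+\sum_{i=1}^{2n-1}(\omega_{i-1}-\omega_i)^2\Big]\ge\frac1{16n}.
\]
The claim follows from $16n(2n+1)\le36(n+1)^2$. \hfill$\blacksquare$

\end{document}
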